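# Finite-Time Markov-Parameter Identification of LTI Systems Under Arbitrary Feedback: Sharp Rates Without Instrument-Strength or Concentration Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the Laurent Markov parameters of a partially observed, possibly unstable linear time-invariant (LTI) system from one closed-loop trajectory with injected excitation. A recent bound for this problem assumes that the excitation is a strong instrument and that certain closed-loop cross-products concentrate. We show that its instrument strength decays exponentially with the model horizon for every unstable plant. We then give a closed-form estimator that needs neither assumption. The order is unknown, the controller may be any causal rule, and the disturbances may be any sequences independent of the excitation. When the input power is bounded, the whole Laurent series is estimated at rate $N^{-1/2}$, with no truncation term and no logarithm of $N$. For a plant of order $n$ with $p$ inputs and input-to-excitation amplitude ratio $\kappa$, feedback costs at most a factor $\kappa^{p-1}\exp\big(O(\sqrt{n\min\{n,\log(e\kappa)\}})\big)$. A minimax lower bound shows that this factor is sharp, up to the constant in the exponential.

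**Key words:** Closed-loop identification; Unstable systems; Instrumental variables; Minimax rates.

## 1 Introduction

Finite-sample identification of partially observed linear systems is well developed for white inputs (Oymak & Ozay, 2019; Simchowitz et al., 2019). Unstable plants, however, are operated under feedback. The controller may saturate, switch or adapt, and the learner often has no model of it. A useful guarantee should therefore depend on the controller only through quantities visible in the data.

Existing closed-loop guarantees ask for more. Lale et al. (2020) obtain an $\tilde O(N^{-1/2})$ error for open-loop stable plants under a persistence-of-excitation condition. Lee & Lamperski (2020) allow unstable plants but require a stable linear closed loop. Simchowitz et al. (2020) use a known stabilizing controller, and Szentpéteri & Csáji (2023) observe the state. It is classical that a dither gives consistency under general feedback with suitable growth conditions (Lai & Wei, 1986; Granichin & Fomin, 1986; Chen & Guo, 1991), but those results are asymptotic.

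The closest work is Al-Tawaha, Jin & Aljanaideh (2026), cited below as AJA. Building on Aljanaideh & Bernstein (2017), they fit a non-causal finite impulse response (FIR) model with the excitation as an instrumental variable (IV). Their Theorem 3.2 allows an unknown nonlinear controller. It gives an error of order $(\lambda_{\rm IV}N)^{-1/2}$, up to logarithms and truncation terms, where $\lambda_{\rm IV}$ measures instrument strength. The required closed-loop concentration is assumed.

Our starting point is that concentration is unnecessary. After a small modification of the instrument, the empirical response from excitation to input is nearly causal, starts near the identity, and has controlled energy. Jensen's formula then limits how much this response can attenuate a polynomial filter.

Several ingredients are borrowed. The use of Jensen's formula is the mechanism behind the Bode integral (Sung & Hara, 1988). The estimator combines extended instruments (Söderström & Stoica, 1983), a small least-squares term as in $k$-class estimation (Fuller, 1977), and the frequency-wise normalization of Capon (1969). Commuting a fitted filter with an oracle filter is a device from adaptive denoising (Harchaoui et al., 2015).

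**Contributions.**

- **A guarantee for every causal controller.** Theorem 3.1 removes the instrument-strength, concentration, mean-square stability, minimality and Gaussian-disturbance assumptions of AJA. It covers all FIR horizons at once.
- **The sharp cost of feedback.** Theorem 3.3 shows that the dependence on input power and plant order is unavoidable, even when the controller is linear and known.
- **The need for a different estimator.** Proposition 2.3 shows that, for an unstable plant, the bound of AJA cannot give the $N^{-1/2}$ rate with logarithmic horizons.

## 2 Background and Preliminaries

Consider

$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+B_ww(k),\\
y(k)&=Cx(k)+Du(k)+v(k),\qquad u(k)=f(k)+c(k),
\end{aligned}\tag{1}
$$

with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^p$, $y(k)\in\mathbb R^m$ and $n\ge1$. Here $f$ is the feedback action and $c$ is the injected excitation. The learner observes $(y(k),u(k),c(k))$ for $0\le k<2N$. All signals are zero at negative times.

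**Assumption 2.1.** There is a filtration $(\mathcal F_k)_{k\ge0}$ such that:

- $x(0)$ and the entire sequences $w,v$ are $\mathcal F_0$-measurable;
- $f(k)$ is $\mathcal F_k$-measurable;
- $c(k)\sim\mathcal N(0,\sigma_c^2I_p)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$.

**Assumption 2.2.** $A$ has no eigenvalue on the unit circle.

The assumptions of AJA imply both. Assumption 2.1 also admits randomized controllers, state feedback, and controllers that know the future disturbances.

We write $\int$ for the mean over the unit circle. For a matrix function $P$ on the circle, $\|P\|_\infty$ is its largest spectral norm and $\|P\|_2^2=\int\|P\|^2$. For a scalar or row polynomial, $\|P\|_2$ is the Euclidean norm of its coefficients. The delay operator is $(\mathsf qs)(k)=s(k-1)$.

### 2.1 Laurent coefficients and equation error

On the unit circle, write

$$G(z)=C(zI-A)^{-1}B+D=\sum_{j\in\mathbb Z}H_jz^{-j}.$$

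As in AJA, the target is $\theta_{r,d}=[H_{-d}\ \cdots\ H_r]$.

Let $a(\zeta)$ be $\det(I-\zeta A)$, rescaled so that $\|a\|_2=1$, and let $b(\zeta)=a(\zeta)G(1/\zeta)$. Both are polynomials of degree at most $n$. The equation error

$$\xi=a(\mathsf q)y-b(\mathsf q)u\tag{2}$$

has generating function $a(\zeta)\big[C(I-\zeta A)^{-1}(x(0)+\zeta B_ww(\zeta))+v(\zeta)\big]$. It is therefore $\mathcal F_0$-measurable and unaffected by the controller. Define

$$
a_*=\min_{|\zeta|=1}|a(\zeta)|,\qquad
\sigma^2=\max_{i\le m}\frac1{2N}\sum_{k<2N}\xi_i(k)^2,\qquad
\kappa^2=1+\frac1{N\sigma_c^2}\sum_{k<2N}\|u(k)\|^2 .
$$

Assumption 2.2 gives $a_*>0$. The controller will enter the bound only through $\kappa$, which is observed.

### 2.2 The square IV estimator on unstable plants

Let $\phi(k)$ stack $u(k+d),\dots,u(k-r)$, and let $\phi_c(k)$ stack the same samples of $c$. AJA invert the empirical version of the square matrix $R_{uc}=\mathbb E[\phi(k)\phi_c(k)^\top]$ and set $\lambda_{\rm IV}=\sigma_{\min}(R_{uc})^2/\sigma_c^2$.

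Let the subscript u denote the unstable part of a block-diagonal realization. Their Assumption 3.1 requires, with probability at least $1-\delta/4$, that

$$\Big\|\sum_{k=r}^{r+N-1}C_{\rm u}A_{\rm u}^{-d-1}x_{\rm u}(k+d+1)\phi_c(k)^\top\Big\|\le\sigma_c\sqrt N\,\beta_{e,\rm u}.\tag{3}$$

For a fixed loop, fixed $\delta$ and $1\le d\le N$, their $\beta_{e,\rm u}$ is $O(d)\,\|C_{\rm u}A_{\rm u}^{-d-1}\|$.

**Proposition 2.3.** Let Assumptions 2.1 and 2.2 hold, with $(A,B,C)$ minimal and $\rho(A)>1$. Suppose that all signals have finite second moments and that $\Gamma_{\rm cl}=\sup_k\|\mathbb E[x(k)x(k)^\top]\|<\infty$.

(a) If $\omega$ is a unit left eigenvector of $A$ for an eigenvalue of modulus $\rho(A)$, then for every $k\ge r$,

$$\lambda_{\rm IV}\le\Gamma_{\rm cl}\,\|\omega^*B\|^{-2}\rho(A)^{-2(r+d)}.$$

(b) Suppose that $B_{\rm u}$ has full row rank, as it does when there is one unstable pole. If $1\le d=o(\sqrt N)$, then the probability of (3) tends to zero as $N\to\infty$.

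**Proof.** See Appendix D. ∎

By (a), the error bound of AJA is at least a constant times $\sigma_v\rho(A)^{r+d}/\sqrt N$, where $\sigma_v$ is the measurement-noise level. Horizons proportional to $\log N$ therefore lose a power of $N$. By (b), short horizons can violate the concentration assumption under every stabilizing controller.

### 2.3 A regularized IV estimator

Fix a confidence level $\delta\in(0,1)$, a scale $\sigma_0>0$ and a maximal degree $\bar n$. Put $\tau=\log(8m/\delta)$. For a complex scalar signal $s$ and integers $j\le N$, define

$$
R_j(s)=\frac1{N\sigma_c}\sum_{k=0}^{N-1}s(k+j)c(k)^\top,\qquad
\|s\|_{\rm IV}^2=\sum_{j=-\infty}^N\frac{\|R_j(s)\|^2}{(1+|j|)^2}+\frac\tau{N^2}\sum_{k<2N}|s(k)|^2 .
$$

The first sum is finite, since $R_j(s)=0$ for $j\le-N$. For output $i$, a complex scalar polynomial $\alpha$ and a complex $1\times p$ polynomial $\beta$, let

$$J_i(\alpha,\beta)=\|\alpha(\mathsf q)y_i-\beta(\mathsf q)u\|_{\rm IV}^2+\frac{\sigma_0^2\tau}N\|\alpha\|_2^2 .$$

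For $|\zeta|=1$, set

$$J_{i,\nu}(\zeta)=\min\{J_i(\alpha,\beta):\ \deg\alpha\le\nu,\ \deg\beta\le\nu,\ \alpha(\zeta)=1\}.\tag{4}$$

Choose $\hat\nu_i\in\{0,\dots,\bar n\}$ to minimize $W(\nu)^2\max_{|\zeta|=1}J_{i,\nu}(\zeta)$, where

$$W(\nu)=(\nu+1)^4e^{\psi(\nu)},\qquad \psi(\nu)=4\sqrt{\nu\min\{\nu,\,2p\log(6p\kappa)\}} .$$

Row $i$ of $\hat G(1/\zeta)$ is $\beta(\zeta)$, where $(\alpha,\beta)$ solves (4) at that $\zeta$ with $\nu=\hat\nu_i$. The estimate $\hat\theta_{r,d}$ collects the Laurent coefficients of $\hat G$.

Problem (4) has a closed form. In the stacked coefficients of $(\alpha,\beta)$, $J_i$ is a Hermitian form with a real matrix $\mathsf M$ that does not depend on $\zeta$. With $\mathbf e=(1,\zeta,\dots,\zeta^\nu,0,\dots,0)^\top$, the minimizer is $\mathsf M^{-1}\bar{\mathbf e}/(\mathbf e^\top\mathsf M^{-1}\bar{\mathbf e})$. Hence $\hat G$ is real rational with no pole on the unit circle. If some $\mathsf M$ is singular, set $\hat G=0$.

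## 3 Finite-Time Guarantees for Markov Parameter Estimation

Define

$$\mathcal E(n,\kappa)=\sqrt{n\min\{n,\log(e\kappa)\}},$$

which lies between $\sqrt n$ and $n$.

**Theorem 3.1.** There is a constant $K$, depending only on $p$, with the following property. Let Assumptions 2.1 and 2.2 hold, and let $\bar n\ge n$. With probability at least $1-\delta$, the condition

$$N\ge K\bar n^3(\tau+\log\kappa)\tag{5}$$

implies

$$
\sup_{r,d\ge0}\|\hat\theta_{r,d}-\theta_{r,d}\|\le\|\hat G-G\|_\infty
\le\frac{\sqrt m\,(\sigma+\sigma_0)^2}{a_*^2\,\sigma_0\,\sigma_c}\;\kappa^{p-1}e^{K\mathcal E(n,\kappa)}\sqrt{\frac{\tau+\log(1+\kappa^{2p}/N)}N}.\tag{6}
$$

**Proof.** See Appendix B. ∎

The bound does not involve $\bar n$, so the order need not be known. With $\bar n=\lfloor N^{1/4}\rfloor$, it applies once $N^{1/4}\ge\max\{n,K(\tau+\log\kappa)\}$. Every $\sigma_0>0$ gives the same rate, and $\sigma_0\asymp\sigma$ makes the bound linear in the noise level.

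The next statement specializes to the noise model of AJA.

**Corollary 3.2.** Suppose in addition that $x(0)=0$, that $w,v$ are independent i.i.d. centered Gaussian sequences with covariances $\sigma_w^2I,\sigma_v^2I$, and that $\sup_k\mathbb E\|u(k)\|^2\le P_u$. Let

$$\bar\sigma^2=\sigma_w^2\|C(zI-A)^{-1}B_w\|_\infty^2+\sigma_v^2,\qquad \kappa_\delta^2=1+\frac{2P_u}{\sigma_c^2\delta}.$$

If (5) holds with $\kappa_\delta$ in place of $\kappa$, then with probability at least $1-3\delta$, (6) holds with $(2\bar\sigma,\kappa_\delta)$ in place of $(\sigma,\kappa)$. If also $p=1$ and $N\ge P_u/\sigma_c^2$, then on the same event

$$\|\hat G-G\|_\infty\le\frac{\sqrt m\,(2\bar\sigma+\sigma_0)^2}{a_*^2\,\sigma_0\,\sigma_c}\,e^{Kn}\sqrt{\frac{2\log(8m/\delta)}N}.\tag{7}$$

**Proof.** See Appendix B.4. ∎

The right side of (7) does not depend on the controller. A finite $P_u$ follows from (1) and $\Gamma_{\rm cl}<\infty$ whenever $B$ has full column rank. This includes every minimal single-input plant.

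**Theorem 3.3.** There is a constant $K'>0$, depending only on $p$, with the following property. Let $n\ge p$, $m=p+1$, $\bar\kappa\ge52\sqrt p$, $0<\delta<1/4$, $N\ge1$ and $\sigma_v>0$. There are two FIR plants of order $n$, with $x(0)=0$, $w=0$ and i.i.d. $v(k)\sim\mathcal N(0,\sigma_v^2I)$, and one strictly causal linear output-feedback controller, such that:

(a) both loops are stable, and in both $\kappa\le\bar\kappa$ with probability at least $1-e^{-N}$;

(b) for $r\ge n$, $d\ge0$ and any estimator $\tilde\theta$, at least one of the two plants gives, with probability at least $\delta$,

$$\|\tilde\theta-\theta_{r,d}\|\ge K'\,\frac{\sigma_v}{\sigma_c}\,\bar\kappa^{p-1}e^{K'\mathcal E(n,\bar\kappa)}\sqrt{\frac{\log(1/(4\delta))}N}.\tag{8}$$

**Proof.** See Appendix C. ∎

FIR plants have $a_*=1$ and $\xi=v$. Take $\sigma_0=\sigma_v$, $\delta\le1/8$, and $N\ge\bar\kappa^{2p}$ satisfying (5) with $\bar\kappa$. Then (6) and (8) agree up to constants depending on $p$, one in front and one multiplying $\mathcal E$. Without the condition $N\ge\bar\kappa^{2p}$, a further gap of order at most $\sqrt{\log\bar\kappa}$ remains.

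This sharpness is in the worst case over controllers. For a particular benign loop, such as an open-loop stable experiment, FIR bounds can depend more mildly on $n$. We do not claim that the dependence on $a_*$ or $m$, or the power $\bar n^3$ in (5), is optimal.

## 4 Analytical Examples

**Example 4.1.** Example 4.4 of AJA uses $A=\operatorname{diag}(0.3,1.5,2)$, $B=C^\top=[1\ 1\ 1]^\top$ and $r=d=20$. Proposition 2.3 gives $\lambda_{\rm IV}\le2^{-80}\Gamma_{\rm cl}$ for every mean-square stabilizing controller. The plant has one input, so (7) gives one $N^{-1/2}$ bound for all these controllers. The controller affects only the sample size from which that bound applies.

**Example 4.2.** Let a single-input plant run under an adaptive controller that only guarantees polynomial growth of $u$. The loop need not be mean-square stable, so the theorem of AJA does not apply. Here $\log\kappa=O(\log N)$. For disturbances of bounded power, (6) gives an error of order $\sqrt{\log(N/\delta)/N}$.

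## 5 Conclusion

Injected excitation and a bound on the realized input power suffice to estimate all Laurent Markov parameters at the parametric rate under any causal controller. The worst-case cost of feedback is $\kappa^{p-1}e^{\Theta(\mathcal E(n,\kappa))}$. For a single-input plant this cost is bounded in terms of the order alone, and each further input contributes one power of $\kappa$.

## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Aljanaideh, K. F., & Bernstein, D. S. (2017). Closed-loop identification of unstable systems using noncausal FIR models. *Int. J. Control*, 90.

Al-Tawaha, A., Jin, M., & Aljanaideh, K. F. (2026). Finite-time Markov-parameter identification of LTI systems using non-causal FIR models: A unified framework for stable and unstable systems. arXiv:2605.24393.

Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. *Proc. IEEE*, 57.

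Chen, H.-F., & Guo, L. (1991). *Identification and Stochastic Adaptive Control*. Birkhäuser.

Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.

Fuller, W. A. (1977). Some properties of a modification of the limited information estimator. *Econometrica*, 45.

Granichin, O. N., & Fomin, V. N. (1986). Adaptive control using test signals in the feedback channel. *Automation and Remote Control*, 47.

Harchaoui, Z., Juditsky, A., Nemirovski, A., & Ostrovsky, D. (2015). Adaptive recovery of signals by convex optimization. *COLT*.

Lai, T. L., & Wei, C. Z. (1986). On the concept of excitation in least squares identification and adaptive control. *Stochastics*, 16.

Lale, S., Azizzadenesheli, K., Hassibi, B., & Anandkumar, A. (2020). Logarithmic regret bound in partially observable linear dynamical systems. arXiv:2003.11227.

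Lee, B., & Lamperski, A. (2020). Non-asymptotic closed-loop system identification using autoregressive processes and Hankel model reduction. *CDC*; arXiv:1909.02192.

Mahler, K. (1960). An application of Jensen's formula to polynomials. *Mathematika*, 7.

Oymak, S., & Ozay, N. (2019). Non-asymptotic identification of LTI systems from a single trajectory. *ACC*.

Simchowitz, M., Boczar, R., & Recht, B. (2019). Learning linear dynamical systems with semi-parametric least squares. *COLT*.

Simchowitz, M., Singh, K., & Hazan, E. (2020). Improper learning for non-stochastic control. *COLT*.

Söderström, T., & Stoica, P. (1983). *Instrumental Variable Methods for System Identification*. Springer.

Sung, H.-K., & Hara, S. (1988). Properties of sensitivity and complementary sensitivity functions in single-input single-output digital control systems. *Int. J. Control*, 48.

Szentpéteri, S., & Csáji, B. C. (2023). Non-asymptotic state-space identification of closed-loop stochastic linear systems using instrumental variables. *Systems & Control Letters*, 178.

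Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

---

Appendix A proves a deterministic inequality, which Appendix B uses for the upper bounds. Appendices C and D prove Theorem 3.3 and Proposition 2.3. Throughout, $\lesssim$ hides a constant depending only on $p$. In Appendices B and C we take $\sigma_c=1$, which amounts to dividing $u,f,c$ by $\sigma_c$ and multiplying $G$ and $\hat G$ by $\sigma_c$.

## A A Polynomial Division Inequality

For a scalar or row polynomial $g$ of degree at most $\nu$, the maximum principle applied to $\zeta^\nu g(1/\zeta)$ gives

$$\|g\|_\infty\le\varrho^{-\nu}\|g(\varrho\,\cdot)\|_\infty,\qquad 0<\varrho<1.\tag{9}$$

For scalar $g$ we also use the inequality $\|g\|_\infty\le2^\nu\exp\int\log|g|$ (Mahler, 1960).

**Lemma A.1.** Let $S$ be a $p\times p$ polynomial matrix with $\|S(0)-I\|\le1/2$ and $\|S\|_2\le P$, where $P\ge1$. Put $T=2p\log(2P)$. Every $1\times p$ polynomial $Q$ of degree at most $\nu$ satisfies

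$$\|Q\|_\infty\le2^pP^{p-1}e^{4\sqrt{\nu\min\{\nu,T\}}}\,\|QS\|_2 .$$

**Proof.** Let $F=\det S$ and $Y=QS$. Since $|F(0)|\ge2^{-p}$, Jensen's formula gives $\int\log|F|\ge-p\log2$. If $Y=0$, then $Q=0$. Otherwise normalize so that $\|Y\|_2=1$.

Fix a unit vector $\omega\in\mathbb C^p$ and put $g=Q\omega$. From $QF=Y\operatorname{adj}S$ and $\|\operatorname{adj}S\|\le\|S\|^{p-1}$,

$$|g|\le\|Y\|\,\|S\|^{p-1}/|F|.\tag{10}$$

By concavity of the logarithm, $\int\log|g|\le(p-1)\log P+p\log2$. Mahler's inequality gives $\|g\|_\infty\le2^{\nu+p}P^{p-1}$. This proves the claim when $\nu\le T$.

Now let $\nu>T$. We have

$$\int\log^+(1/|F|)=\int\log^+|F|-\int\log|F|\le p\int\log^+\|S\|+p\log2 .$$

Also $\int\log^+h\le\frac12\log(1+\int h^2)$ for any $h\ge0$. Thus (10) gives

$$\int\log^+|g|\le\tfrac12\log2+(2p-1)\log(\sqrt2P)+p\log2=T .$$

At radius $e^{-s}$, the Poisson kernel is at most $(1+e^{-s})/(1-e^{-s})\le1+2/s$. Subharmonicity of $\log|g|$ and (9) then yield

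$$\log\|g\|_\infty\le\nu s+(1+2/s)T .$$

With $s=\sqrt{2T/\nu}$, the right side is $T+2\sqrt{2T\nu}\le4\sqrt{T\nu}$. ∎

## B Proof of Theorem 3.1 and Corollary 3.2

Put $\Upsilon=\tau+\log(1+\kappa^{2p}/N)$, so that $2\le\tau\le\Upsilon\lesssim\tau+\log\kappa$. We may assume $N\ge K\tau$, since otherwise (5) fails.

### B.1 High-probability events

We use the following case of Theorem 1 of Abbasi-Yadkori et al. (2011). Let $\chi(k)$ be $\mathcal F_k$-measurable real vectors, let $\lambda>0$ be deterministic, and let $V=\lambda I+\sum_{k<N}\chi(k)\chi(k)^\top$. For each coordinate $i$, with probability at least $1-\delta'$,

$$\Big\|V^{-1/2}\sum_{k<N}\chi(k)c_i(k)\Big\|^2\le\log\det(V/\lambda)+2\log(1/\delta').\tag{11}$$

Let $Z=[c(0)\ \cdots\ c(N-1)]$ and $g_{i,j}=\sum_{k<N}c_i(k)c_i(k-j)$. For $L\ge1$, let $X_L$ be the $pL\times N$ matrix whose column $k$ stacks $f(k),u(k-1),\dots,u(k-L+1)$. For integers $t\ge0$, put

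$$\lambda_t=4^{-t}N^{1+1/p},\qquad V_{L,t}=\lambda_tI+X_LX_L^\top .$$

**Lemma B.1.** With probability at least $1-\delta$, all of the following hold:

(i) $\|ZZ^\top/N-I\|\le1/4$;

(ii) $|g_{i,j}|\lesssim\sqrt{N\tau j}$ for all $i\le p$ and $j\ge1$;

(iii) $\|V_{L,t}^{-1/2}X_LZ^\top\|_F^2\lesssim L(\Upsilon+t)$ for all $L\ge1$ and $t\ge0$;

(iv) $\|\xi_i\|_{\rm IV}^2\lesssim\sigma^2\tau/N$ for all $i\le m$.

**Proof.** Each part is allotted failure probability $\delta/4$.

(i) The singular values of $Z$ lie within $\sqrt p+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ (Davidson & Szarek, 2001). Take $s=\sqrt{2\tau}$ and use $N\ge K\tau$.

(ii) Apply (11) with $\chi(k)=c_i(k-j)$, $\lambda=N$ and $\delta'=2^{-j}\delta/(4p)$. On (i), $V\le9N/4$.

(iii) Apply (11) to the columns of $X_L$, with $\lambda=\lambda_t$ and $\delta'=2^{-L-t}\delta/(8p)$. On (i), $f=u-c$ gives $\operatorname{tr}X_LX_L^\top\lesssim LN\kappa^2$. Also $N\kappa^2/\lambda_t=4^t(\kappa^{2p}/N)^{1/p}$. By the arithmetic–geometric mean inequality,

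$$\log\det(V_{L,t}/\lambda_t)\le pL\log\Big(1+\frac{\operatorname{tr}X_LX_L^\top}{pL\lambda_t}\Big)\lesssim L(\Upsilon+t).$$

(iv) Condition on $\mathcal F_0$. The case $\sigma=0$ is trivial. Otherwise, each entry $h$ of each $R_j(\xi_i)$ is centered Gaussian with variance at most $2\sigma^2/N$, so $\mathbb E\exp(Nh^2/(8\sigma^2))\le\sqrt2$.

By convexity, the same bound holds when $h^2$ is replaced by the average of all squared entries with weights proportional to $(1+|j|)^{-2}$. By Markov's inequality, this average is at most $8\sigma^2\tau/N$, except with probability $\delta/(4m)$. The unnormalized weights sum to at most $3p$. The remaining term of $\|\xi_i\|_{\rm IV}^2$ is at most $2\sigma^2\tau/N$. ∎

The rest of the proof of Theorem 3.1 is deterministic on this event.

### B.2 Instrument strength under arbitrary feedback

**Lemma B.2.** There is $K_0$, depending only on $p$, such that the following holds on the event of Lemma B.1. If $N\ge K_0L^3(\tau+\log\kappa)$, then every complex $1\times p$ polynomial $Q$ of degree less than $L$ satisfies

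$$\|Q\|_\infty\lesssim L^2\kappa^{p-1}e^{\psi(L-1)}\sqrt{\Upsilon/\tau}\;\|Q(\mathsf q)u\|_{\rm IV}.$$

**Proof.** We choose a large constant $K_1$ first and $K_0$ afterwards, both depending only on $p$. Within this proof, $\lesssim$ hides neither.

Let $t=\lceil K_1(L+\Upsilon)\rceil$, $X=X_L$ and $V=V_{L,t}$. Define

$$\Lambda=\|V^{-1/2}XZ^\top\|_F^2,\qquad \varepsilon=\sqrt{\lambda_t\Lambda}/N .$$

Since (iii) holds for all $t$ at once, $\Lambda\lesssim K_1L^2\Upsilon$. For large $K_1$,

$$\kappa^{p-1}\varepsilon=2^{-t}(\kappa^{2p}/N)^{\frac{p-1}{2p}}\sqrt\Lambda\le2^{-t}e^{\Upsilon}\sqrt\Lambda\le e^{-K_1L/2}\le\tfrac18.\tag{12}$$

For large $K_0$, we also have $L\Lambda/N\le1/100$.

*Step 1: modify the instrument.* Let $\tilde Z=Z(I-X^\top V^{-1}X)$, with columns $\tilde c(k)$. This matrix is used only in the analysis. Since $\|V^{-1/2}X\|\le1$ and $X\tilde Z^\top=\lambda_tV^{-1}XZ^\top$,

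$$\|\tilde Z\|\le\|Z\|\le\sqrt{5N/4},\qquad \|\tilde Z-Z\|_F\le\sqrt\Lambda,\qquad \|X\tilde Z^\top\|\le N\varepsilon.\tag{13}$$

For $-L<j\le N$, put

$$S_j=\frac1N\sum_{k<N}u(k+j)\tilde c(k)^\top,\qquad\text{and let}\quad S(\zeta)=\sum_{j=0}^NS_j\zeta^j .$$

By (13), $\|S_j\|\le2\kappa$ for all $j$. For $j<0$, $S_j$ is a block of $X\tilde Z^\top/N$, so $\|S_j\|\le\varepsilon$. Writing $u=f+c$ and using (i),

$$\|S_0-I\|\le\varepsilon+\tfrac14+\sqrt{5\Lambda/(4N)}\le\tfrac12.\tag{14}$$

*Step 2: bound the energy of $S$.* Let $\varrho=e^{-1/L}$, so that $\sum_{j\ge0}\varrho^j\le2L$. Fix a coordinate $i$. For $0\le j\le N$, restrict $c_i$ to $[0,N)$, delay it by $j$ and multiply by $\varrho^j$.

The resulting vectors in $\mathbb R^{2N}$ have Gram matrix $(\varrho^{j+j'}g_{i,|j-j'|})_{j,j'}$. By (i) and (ii), for large $K_0$ its absolute row sums are at most

$$g_{i,0}+2\sum_{j\ge1}\varrho^j|g_{i,j}|\le\tfrac54N+O\big(\sqrt{N\tau L^3}\big)\le2N .$$

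Its spectral norm is therefore at most $2N$. Taking inner products with the coordinates of $u$ and summing over $i$ gives

$$\sum_{j=0}^N\varrho^{2j}\Big\|\frac1N\sum_{k<N}u(k+j)c(k)^\top\Big\|_F^2\le2p\kappa^2 .$$

Replacing $c$ by $\tilde c$ changes each matrix by at most $\kappa\sqrt{\Lambda/N}$ in Frobenius norm. By Parseval's identity,

$$\|S(\varrho\,\cdot)\|_2\le\sqrt{2p}\,\kappa+\kappa\sqrt{2L\Lambda/N}\le3p\kappa.\tag{15}$$

*Step 3: bound $QS$.* Let $\eta=Q(\mathsf q)u$ and $Y=QS=\sum_jY_j\zeta^j$. Each coefficient $Q_l$ has norm at most $\|Q\|_\infty$. For $0\le j\le N$,

$$\frac1N\sum_{k<N}\eta(k+j)\tilde c(k)^\top=\sum_{l=0}^{L-1}Q_lS_{j-l}=Y_j+\sum_{j<l<L}Q_lS_{j-l}.$$

By (13) and the energy term in $\|\cdot\|_{\rm IV}$, the left side differs from $R_j(\eta)$ by at most $\sqrt{\Lambda/\tau}\,\|\eta\|_{\rm IV}$. Hence

$$\|Y_j\|\le\big(1+j+\sqrt{\Lambda/\tau}\big)\|\eta\|_{\rm IV}+L\varepsilon\|Q\|_\infty,\qquad 0\le j\le N .$$

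For $j>N$, we have $\|Y_j\|\le2L\kappa\|Q\|_\infty$. Summing with weights $\varrho^j$ gives

$$\|Y(\varrho\,\cdot)\|_2\lesssim L^2\sqrt{K_1\Upsilon/\tau}\,\|\eta\|_{\rm IV}+L^2\big(\varepsilon+\kappa e^{-N/L}\big)\|Q\|_\infty.\tag{16}$$

*Step 4: divide by $S$.* By (14) and (15), Lemma A.1 applies to $Q(\varrho\,\cdot)$ and $S(\varrho\,\cdot)$ with $P=3p\kappa$. Together with (9), it gives

$$\|Q\|_\infty\le e\,\|Q(\varrho\,\cdot)\|_\infty\lesssim\kappa^{p-1}e^{\psi(L-1)}\|Y(\varrho\,\cdot)\|_2 .$$

Insert (16). By (12) and $\psi(L-1)\le4L$, the coefficient of $\|Q\|_\infty$ on the right is

$$\lesssim L^2e^{4L}\big(e^{-K_1L/2}+\kappa^pe^{-N/L}\big).$$

Since $N/L\ge K_0L^2(\tau+\log\kappa)$, this coefficient is at most $1/2$ for large $K_1$ and $K_0$, uniformly in $L$ and $\kappa$. Moving the term to the left proves the lemma. ∎

### B.3 Assembling the theorem

Take $K\ge27K_0$. Under (5), Lemma B.2 then applies to every $L\le2\bar n+1$. Each matrix $\mathsf M$ is nonsingular, because $J_i(\alpha,\beta)=0$ forces $\alpha=0$, and Lemma B.2 then forces $\beta=0$.

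We have $R_j(\mathsf q^ls)=R_{j-l}(s)$ and $1+|j-l|\le(1+l)(1+|j|)$. A delay does not increase the energy on $[0,2N)$. Hence $\|\mathsf q^ls\|_{\rm IV}\le(1+l)\|s\|_{\rm IV}$. By Cauchy–Schwarz, every scalar polynomial $\alpha$ of degree at most $\nu$ satisfies

$$\|\alpha(\mathsf q)s\|_{\rm IV}\le(\nu+1)^{3/2}\|\alpha\|_2\|s\|_{\rm IV}.\tag{17}$$

Fix an output $i$ and a point $\zeta$ on the unit circle. Let $\nu=\hat\nu_i$, let $(\alpha,\beta)$ solve (4), and let $b_i$ be row $i$ of $b$. Put $Q=\alpha b_i-a\beta$, which has degree at most $n+\nu$. Since $\alpha(\zeta)=1$,

$$Q(\zeta)=a(\zeta)\big(G_i(1/\zeta)-\hat G_i(1/\zeta)\big).$$

Scalar filters commute, so (2) gives

$$Q(\mathsf q)u=a(\mathsf q)\big[\alpha(\mathsf q)y_i-\beta(\mathsf q)u\big]-\alpha(\mathsf q)\xi_i .$$

By (17), (iv) and the definition of $J_i$,

$$\|Q(\mathsf q)u\|_{\rm IV}\lesssim(n+1)^{3/2}(\nu+1)^{3/2}(1+\sigma/\sigma_0)\sqrt{J_{i,\nu}(\zeta)} .$$

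Apply Lemma B.2 with $L=n+\nu+1\le(n+1)(\nu+1)$. The function $\psi$ is concave with $\psi(0)=0$, so $\psi(n+\nu)\le\psi(n)+\psi(\nu)$. We obtain

$$\|G_i(1/\zeta)-\hat G_i(1/\zeta)\|\lesssim\frac{1+\sigma/\sigma_0}{a_*}\,\kappa^{p-1}\sqrt{\Upsilon/\tau}\;W(n)\,W(\nu)\sqrt{J_{i,\nu}(\zeta)}.\tag{18}$$

At any point $\zeta'$ of the circle, the pair $(a,b_i)/a(\zeta')$ is feasible for (4) with degree $n$. Its residual is $\xi_i/a(\zeta')$. By the choice of $\hat\nu_i$ and (iv),

$$W(\nu)\sqrt{J_{i,\nu}(\zeta)}\le W(n)\max_{|\zeta'|=1}\sqrt{J_{i,n}(\zeta')}\lesssim W(n)\,\frac{\sigma+\sigma_0}{a_*}\sqrt{\frac\tau N}.$$

Substitute this in (18) and combine the $m$ rows, which costs a factor $\sqrt m$. Since $\psi(n)\lesssim\mathcal E(n,\kappa)$ and $\mathcal E(n,\kappa)\ge\sqrt n\ge1$, the hidden constant times $W(n)^2$ is at most $e^{K\mathcal E(n,\kappa)}$ for large $K$. This proves the second inequality in (6).

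For the first, let $\Delta=\hat G-G$. Parseval's identity gives

$$(\hat\theta_{r,d}-\theta_{r,d})(\hat\theta_{r,d}-\theta_{r,d})^\top\preceq\int\Delta\Delta^*\preceq\|\Delta\|_\infty^2I .\qquad∎$$

### B.4 Proof of Corollary 3.2

Markov's inequality gives $\kappa\le\kappa_\delta$ with probability at least $1-\delta$.

Each $\xi_i$ is standard Gaussian white noise passed through a row FIR filter. Since $\|a\|_2=1$ and $\|a\|_\infty\le\sqrt{n+1}$, this filter has $\|\cdot\|_2\le\bar\sigma$ and $\|\cdot\|_\infty\le\sqrt{n+1}\,\bar\sigma$. Gaussian concentration for Lipschitz functions gives, except with probability $e^{-\tau}$,

$$\Big(\sum_{k<2N}\xi_i(k)^2\Big)^{1/2}\le\bar\sigma\Big(\sqrt{2N}+\sqrt{2(n+1)\tau}\Big)\le2\bar\sigma\sqrt{2N}.$$

Thus $\sigma\le2\bar\sigma$ with probability at least $1-\delta$. The right sides of (5) and (6) are nondecreasing in $\kappa$ and $\sigma$, which proves the first claim.

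If $p=1$ and $N\ge P_u$, then $\log(1+\kappa_\delta^2/N)\le\log(2+2/\delta)\le\tau$. With $\mathcal E\le n$, this gives (7). ∎

## C Proof of Theorem 3.3

Put $\gamma=\bar\kappa/(13\sqrt p)\ge4$, $n_0=n-p+1$ and $T=\min\{n_0,\log\gamma\}\ge1$.

### C.1 A large polynomial with a small inverse

We truncate the classical example of fast coefficient growth in the Nevanlinna class,

$$g(\zeta)=\exp\Big(\frac{T\zeta}{1-\zeta}\Big)=\sum_{j\ge0}g_j\zeta^j .$$

Its coefficients are positive and $g_0=1$. On the open unit disk, $\operatorname{Re}\frac\zeta{1-\zeta}\ge-\frac12$, so $|g|\ge e^{-T/2}$.

Let $s=2\sqrt{T/n_0}\le2$ and $h(\zeta)=\sum_{j=0}^{n_0}g_je^{-2sj}\zeta^j$. For $|\zeta|\le1$,

$$|h(\zeta)-g(e^{-2s}\zeta)|\le e^{-sn_0}g(e^{-s})\le e^{-sn_0+T/s}=e^{-\frac32\sqrt{Tn_0}}\le\tfrac12e^{-T/2}.$$

Hence $h(0)=1$ and $|h|\ge\frac12e^{-T/2}\ge1/\gamma$ on the closed disk.

Since $e^{2s}-1\le27s$ on $[0,2]$, we also have $h(1)\ge\frac12g(e^{-2s})\ge\frac12e^{\sqrt{Tn_0}/54}$. Therefore

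$$\|h\|_2\ge\frac{h(1)}{\sqrt{n_0+1}}\gtrsim e^{\sqrt{Tn_0}/108}.\tag{19}$$

### C.2 The two closed loops

Let $\mathsf J$ be the $p\times p$ matrix with ones on the first subdiagonal and zeros elsewhere. Set

$$S(\zeta)=\operatorname{diag}(1/h,1,\dots,1)+\gamma\zeta\mathsf J=\operatorname{diag}(1/h,1,\dots,1)\,(I+\gamma\zeta\mathsf J).$$

Then $S$ is analytic on the closed disk, $S(0)=I$ and $\|S\|_\infty\le2\gamma$. Its inverse is a polynomial matrix whose last row is

$$Q=\big[(-\gamma\zeta)^{p-1}h,\ (-\gamma\zeta)^{p-2},\ \dots,\ 1\big],$$

read as $Q=h$ when $p=1$. This row has degree $n$, and $\|Q\|_2\ge\gamma^{p-1}\|h\|_2$.

Let $M=\sigma_v(1+\|Q\|_2)$ and $\vartheta=\sigma_v\sqrt{\log(1/(4\delta))/(8N)}$. Split the output into $y'\in\mathbb R^p$ and $y''\in\mathbb R$. The two plants and their common controller are

$$y'=Mu+v',\qquad y''=\pm\vartheta\,Q(\mathsf q)u+v'',\qquad f=M^{-1}\big(I-S^{-1}(\mathsf q)\big)y'.$$

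The controller is FIR and strictly causal. In both loops,

$$u=S(\mathsf q)c+\big(S(\mathsf q)-I\big)v'/M,\tag{20}$$

so both are stable.

By (20), $u$ on $[0,2N)$ is the image of a standard Gaussian vector of dimension $4pN$ under a map of norm at most $\sqrt{13}\,\gamma$. By the chi-square Chernoff bound, that vector has squared norm at most $12pN$, except with probability $(3e^{-2})^{2pN}\le e^{-N}$. In that case $\kappa^2\le1+156p\gamma^2\le\bar\kappa^2$. This proves (a).

### C.3 The testing bound

Let $e_p$ be the last coordinate vector of $\mathbb R^p$. By (20),

$$Q(\mathsf q)u=c_p+\big(e_p^\top-Q(\mathsf q)\big)v'/M,$$

so each sample of $Q(\mathsf q)u$ has second moment at most $2$.

The law of $(c,u,y')$ is the same for both plants. Given these signals, $y''$ is Gaussian with mean $\pm\vartheta Q(\mathsf q)u$ and covariance $\sigma_v^2I$. The Kullback–Leibler divergence between the two data laws is therefore

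$$\mathrm{KL}\le8N\vartheta^2/\sigma_v^2=\log(1/(4\delta)).$$

Every test between two laws errs under one of them with probability at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). Here this is at least $\delta$.

The two values of $\theta_{r,d}$ are $2\vartheta\|Q\|_2$ apart. Apply the testing bound to the rule that picks the value nearer to $\tilde\theta$. Under one plant, with probability at least $\delta$,

$$\|\tilde\theta-\theta_{r,d}\|\ge\vartheta\,\gamma^{p-1}\|h\|_2 .$$

Now (8) follows from (19), $n_0\ge n/p$ and $\log\gamma\gtrsim\log(e\bar\kappa)$. ∎

*Remark.* The large gain $M$ serves only to keep the noise white. Under Assumption 2.1, one may instead take $M=\sigma_v$ and add $\pm\vartheta Q(\mathsf q)v'/M$ to $v''$. The conditional mean of $y''$ becomes $\pm\vartheta(c_p+v_p'/M)$, and the rest of the proof is unchanged. Both plants then converge to one fixed static gain as $N\to\infty$.

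## D Proof of Proposition 2.3

(a) Let $\omega^*A=\lambda\omega^*$ and $\mu=r+d+1$. Controllability gives $\omega^*B\ne0$. Put $\mathbf z^*=[\omega^*B,\ \lambda\omega^*B,\ \dots,\ \lambda^{\mu-1}\omega^*B]$. Iterating (1),

$$\omega^*x(k+d+1)=\mathbf z^*\phi(k)+\lambda^\mu\omega^*x(k-r)+\sum_{j=0}^{\mu-1}\lambda^j\omega^*B_ww(k+d-j).$$

The last two terms are $\mathcal F_{k-r}$-measurable and hence independent of $\phi_c(k)$. Therefore

$$\mathbf z^*R_{uc}=\mathbb E\big[\omega^*x(k+d+1)\,\phi_c(k)^\top\big].$$

By Bessel's inequality, this row has norm at most $\sigma_c\sqrt{\Gamma_{\rm cl}}$. Since $\|\mathbf z\|\ge\rho(A)^{r+d}\|\omega^*B\|$, the claim follows.

(b) The vector $x_{\rm u}(t+1)-B_{\rm u}c(t)$ is $\mathcal F_t$-measurable and has uniformly bounded second moments. Orthogonality of martingale differences gives, uniformly in $r$ and $d$,

$$\frac1N\sum_{t=r+d}^{r+d+N-1}x_{\rm u}(t+1)c(t)^\top=\sigma_c^2B_{\rm u}+O_P(N^{-1/2}).$$

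With probability tending to one, the first block of the matrix in (3) therefore has norm at least

$$\tfrac12N\sigma_c^2\,\sigma_{\min}(B_{\rm u})\,\|C_{\rm u}A_{\rm u}^{-d-1}\|.$$

The right side of (3) is $O(d\sqrt N)\|C_{\rm u}A_{\rm u}^{-d-1}\|$, and $C_{\rm u}\ne0$ by minimality. Since $d=o(\sqrt N)$, (3) fails with probability tending to one. ∎
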